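# From values to gradients: sharp optimistic convergence for nonconvex learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing dimension-free optimistic bounds on the uniform convergence of gradients require a complexity bound for the model and a separate one for its gradients. We show that the Rademacher complexity of the model is enough, and we determine the resulting rate. Suppose the model has $s$ bounded derivatives in its parameters and Rademacher complexity at most $\epsilon\ge 1/\sqrt n$, where $n$ is the sample size. For self-bounding losses, the $k$-th derivative of the empirical risk then converges uniformly, in any norm and up to logarithmic factors, at the rate $\epsilon^{1-k/s}\|\ell'\|_q+\epsilon^2$. Here $\|\ell'\|_q$ is the empirical $q$-norm of the loss derivative and $q=2s/(s+k)$. All exponents are optimal. For analytic models, gradients and Hessians therefore converge as fast as function values, up to logarithms. We also prove that the gradients of deep networks with smooth activations converge uniformly in the nuclear norm. The rate is optimistic, involves the weights only through their spectral norms, and is independent of all widths.

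## 1 Introduction

Training algorithms for nonconvex problems come with guarantees on derivatives. They return a model at which the empirical risk has a small gradient, and sometimes an almost positive semidefinite Hessian. To carry such a guarantee over to new data, we need the derivatives of the empirical risk to be close to those of the population risk. Since the model depends on the sample, one asks for closeness uniformly over the parameter space.

Mei, Bai and Montanari [16] proved this at the rate $\sqrt{d/n}$, up to logarithms, for $d$ parameters and $n$ examples. Foster, Sekhari and Sridharan [6] removed the dimension for generalized linear models. Lei [12] recently obtained a bound that is dimension-free and *optimistic*: it improves from $1/\sqrt n$ to $1/n$ as the training error decreases. That bound involves the Rademacher complexity of the model and that of its directional derivatives, which we call the *tangent class*. The latter was estimated in [12] for shallow networks, by an argument specific to that architecture.

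Complexity bounds for function values are available for far more models. This raises a basic question: if the values of a model generalize, do its gradients generalize too, and at what rate? A second question is whether dimension-free gradient bounds extend to deep networks. We answer both.

- We prove an optimistic bound for derivatives of every order, in any norm, that uses only the Rademacher complexity and the smoothness of the model. For analytic models it gives the rate of [12] without the tangent class.
- We show that the bound is sharp at every level of smoothness, up to logarithms. The correct localization function is the $q$-th moment of the loss derivative, where $q$ moves from $1$ to $2$ as the smoothness grows. We also show that fast rates fail without a self-bounding condition on the loss.
- For deep networks with smooth activations, we prove optimistic convergence of gradients in the nuclear norm under spectral norm constraints alone. At fixed depth, a lower bound matches the dependence on the hidden layers and on $n$.

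## 2 Related Work

### 2.1 Uniform Convergence of Gradients

The landscape analysis of [16] rests on dimension-dependent bounds for gradients and Hessians. The works [20, 21] localize the gradient bound around a minimizer and keep the dependence on $d$. The work [6] gives a chain rule for vector-valued Rademacher complexities and a dimension-dependent lower bound for the ReLU.

The closest precedent for passing from values to gradients is due to Davis and Drusvyatskiy [4]. For weakly convex losses they control the gradient of the Moreau envelope by the square root of the deviation of values. This corresponds to our case $s=2$, $k=1$, without localization. The work [10] finds approximate local minima from uniformly accurate values. Interpolation between a function and its higher derivatives goes back to Landau, Kolmogorov and Gorny [8]. Interpolation in the input variable is used in [5] to obtain sup-norm rates for smooth networks.

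### 2.2 Optimistic and Norm-based Bounds

Optimistic bounds for function values were derived in [18] from worst-case Rademacher complexities and sup-norm covers. Localization by the squared loss derivative is due to [12]. We use both ideas.

Most norm-based bounds for the values of networks constrain Frobenius or group norms [2, 7, 13, 14, 22]. Vardi, Shamir and Srebro [19] showed that spectral norms alone do not suffice for the ReLU. They do suffice for one hidden layer with suitable power series activations, and for deep networks with power activations [19]. The nuclear norm of the gradient is the stationarity measure of spectral descent and Muon [3, 9]. On general stochastic problems, first-order methods cannot avoid a dependence on the dimension in this norm [9].

## 3 Problem Setting

### 3.1 Background

Let $S=\{\mathbf z_1,\ldots,\mathbf z_n\}$, $n\ge3$, consist of independent copies of $\mathbf z=(\mathbf x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. We write $P_n$ for the average over $S$ and $P$ for the expectation over $\mathbf z$. A model $\Psi$ and a loss $\ell$ define
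$$f(\mathbf w;\mathbf z)=\ell(y,\Psi(\mathbf w;\mathbf x)),\qquad F_S(\mathbf w)=P_nf(\mathbf w;\cdot),\qquad F(\mathbf w)=Pf(\mathbf w;\cdot).$$
We assume that $f(\mathbf w;\cdot)$ is integrable and that the usual measurability conditions for suprema hold.

Let $\mathcal W\subseteq\mathbb R^d$, and let $\|\cdot\|$ be any norm on $\mathbb R^d$. We study
$$\Delta_k(\mathbf w)=\sup_{\|\mathbf v\|\le1}\Big|\frac{d^k}{dt^k}(F_S-F)(\mathbf w+t\mathbf v)\Big|_{t=0}\Big|.$$
Thus $\Delta_1$ is the dual norm of $\nabla F_S-\nabla F$. In the Euclidean case, $\Delta_2$ is the operator norm of $\nabla^2F_S-\nabla^2F$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithmic factors.

### 3.2 Complexity Measures

**Definition 1.** Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. The worst-case Rademacher complexity of a real-valued class $\mathcal F$ is
$$\mathfrak R_N(\mathcal F)=\sup_{\mathbf z_1,\ldots,\mathbf z_N}\mathbb E_{\boldsymbol\sigma}\sup_{g\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_ig(\mathbf z_i),$$
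where points may repeat.

Values on a thin set say nothing about directions that leave it, so we allow a neighborhood of $\mathcal W$. For $\rho\ge0$, let
$$\mathcal G=\{\Psi(\mathbf w+\mathbf v;\cdot):\mathbf w\in\mathcal W,\ \|\mathbf v\|\le\rho\}.$$
We assume that these functions take values in $[-b,b]$. The tangent class is
$$\widetilde{\mathcal G}=\{\langle\nabla\Psi(\mathbf w;\cdot),\mathbf v\rangle:\mathbf w\in\mathcal W,\ \|\mathbf v\|\le1\}.$$

## 4 Main Results

Fix $s\in\{1,2,\ldots\}\cup\{\infty\}$. Derivatives of $\ell$ are taken in its second argument.

**Assumption 1.** Each $\ell(y,\cdot)$ is $C^s$ on $[-b,b]$. There are $\beta,G_\ell>0$ and $\Lambda:\mathcal Y\times[-b,b]\to(0,G_\ell]$ such that $\log\Lambda(y,\cdot)$ is $\beta$-Lipschitz and
$$|\ell^{(j)}(y,a)|\le(j-1)!\,\beta^{j-1}\Lambda(y,a)\qquad\text{for all integers }1\le j\le s.$$

We call the loss *self-bounding* if one can take $\Lambda=|\ell'|$. For $s=2$ this is the condition $|\ell''|\le\beta|\ell'|$ of [12]. The logistic loss is self-bounding with $s=\infty$ and $\beta=G_\ell=1$ (Appendix A). For finite $s$, every loss with bounded derivatives satisfies Assumption 1 with a constant $\Lambda$.

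**Assumption 2.** We have $\rho>0$. For all $\mathbf w\in\mathcal W$, $\|\mathbf v\|\le1$ and $\mathbf x\in\mathcal X$, the map $t\mapsto\Psi(\mathbf w+t\mathbf v;\mathbf x)$ is $C^s$ on $[-\rho,\rho]$, and there
$$\beta\Big|\frac{d^j}{dt^j}\Psi(\mathbf w+t\mathbf v;\mathbf x)\Big|\le j!\,\rho^{-j}\qquad\text{for all integers }1\le j\le s.$$

For finite $s$, this holds with a small enough $\rho$ whenever the first $s$ derivatives are bounded. For $s=\infty$, it says that the model is analytic along lines.

### 4.1 Optimistic Bounds

Write $\Lambda_{\mathbf w}(\mathbf z)=\Lambda(y,\Psi(\mathbf w;\mathbf x))$. Our localization functions are
$$L_{S,q}(\mathbf w)=P_n\Lambda_{\mathbf w}^q,\qquad L_S=L_{S,2}.$$
For self-bounding losses, $L_S$ is the function used in [12]. Given $\delta\in(0,1)$, put
$$\lambda_n=\log\frac{n(1+\beta b)}{\delta},\qquad\epsilon_n=\Big(\beta\mathfrak R_{2n}(\mathcal G)+\frac1{\sqrt n}\Big)\lambda_n^2.$$
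The next two results are proved in Section 7.3.

**Theorem 1 (Optimistic bounds from function values).** *Let Assumptions 1 and 2 hold with $s<\infty$. With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$ and $1\le k\le s$,*
$$\Delta_k(\mathbf w)\lesssim\frac1\beta\Big(\frac{11s}{\rho}\Big)^k\Big(\epsilon_n^{1-k/s}L_{S,q}^{1/q}(\mathbf w)\log n+G_\ell\epsilon_n^2\Big),\qquad q=\frac{2s}{s+k}.\tag{4.1}$$

**Corollary 2 (Analytic models).** *Let Assumptions 1 and 2 hold with $s=\infty$. With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$ and all $k\ge1$,*
$$\Delta_k(\mathbf w)\lesssim\frac1\beta\Big(\frac{19(k+\lceil\log n\rceil)}{\rho}\Big)^k\Big(\epsilon_nL_S^{1/2}(\mathbf w)\log n+G_\ell\epsilon_n^2\Big).$$

**Remark 1.** For the logistic loss we have $L_{S,q}\le F_S$. If $\mathfrak R_{2n}(\mathcal G)=\widetilde O(1/\sqrt n)$ and $s,\rho$ are fixed, then
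$$\Delta_1(\mathbf w)=\widetilde O\Big(F_S(\mathbf w)^{\frac{s+1}{2s}}\,n^{-\frac{s-1}{2s}}+\frac1n\Big).$$
The first term is $F_S$ for $s=1$, $F_S^{3/4}n^{-1/4}$ for $s=2$, and $\sqrt{F_S/n}$ for $s=\infty$. At every level of smoothness, the fast rate $1/n$ is reached once $F_S=O(1/n)$.

### 4.2 Lower Bounds

The next two results are proved in Section 7.4.

**Theorem 3 (Sharpness).** *Let $\ell$ be the logistic loss with $\Lambda=|\ell'|$. Let $k$ be an integer with $1\le k\le s\le\infty$, and let*
$$n^{-1/2}\le\epsilon\le1,\qquad\epsilon^2\le p\le1,\qquad1/n\le u\le1/2.$$
*There are a distribution and a model on a Euclidean unit ball $\mathcal W$ such that Assumption 2 holds with $\rho=1/(22k)$, $b\lesssim\log n$ and $\mathfrak R_{2n}(\mathcal G)\le7\epsilon$. Moreover, with probability at least $1/2$, some $\mathbf w\in\mathcal W$ satisfies $L_{S,r}(\mathbf w)\le3pu^r$ for all $r\ge1$ and*
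$$\Delta_k(\mathbf w)\ge\begin{cases}\frac12\,\epsilon^{1-k/s}\,u\,p^{1/q},&s<\infty,\\[2pt]\frac12\,\epsilon\,u\sqrt p\,\log^k(e\sqrt p/\epsilon),&s=\infty.\end{cases}$$

Take $\epsilon=n^{-1/2}$ and $u=1/2$. The choice $p=1$ shows that the exponent $1-k/s$ in Eq. (4.1) cannot be increased, and that Corollary 2 must lose a factor $\log^kn$. The choice $p=\epsilon$ shows that $q$ cannot be replaced by any $r\in[1,q)$.

**Proposition 4 (Linear models).** *Let $\ell$ be any $C^k$ loss and $\Psi(\mathbf w;\mathbf x)=\langle\mathbf w,\mathbf x\rangle$, with the Euclidean norm and standard basis $\mathbf e_0,\mathbf e_1,\ldots$. Let $a,a'\in\mathbb R$ and $1/n\le p\le1$. There is a distribution with $y=1$ and $\|\mathbf x\|_2\le\sqrt2$ for which the following holds with probability at least $1/2$. Some $\mathbf w$ with $\|\mathbf w-a\mathbf e_0\|_2\le\sqrt{5np}\,|a'-a|$ predicts $a$ on every training example and satisfies*
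$$\Delta_k(\mathbf w)\ge\frac p2\,|\ell^{(k)}(1,a')-\ell^{(k)}(1,a)|.$$

**Remark 2.** For the logistic loss, take $a=2\log n$ and a fixed $a'$ with $\ell^{(k)}(1,a')\ne0$. The loss derivatives on the sample are at most $n^{-2}$, the ball has complexity $O(\sqrt p\log n)$, and the gap is at least of order $p$. Hence the term $\epsilon_n^2$ is also necessary, up to logarithms.

Now take $k=p=1$ and $a'=a+n^{-1/2}$, so the ball has constant radius. A bound $C(|\ell'(1,a)|/\sqrt n+1/n)$ valid for all $n$ forces $|\ell''(1,a)|\le2C|\ell'(1,a)|$. For the squared loss, the gap can be of order $1/\sqrt n$ at zero training error.

### 4.3 Comparisons on Uniform Convergence of Gradients

Table 1 compares the rates when each Rademacher complexity that a result requires is $\widetilde O(1/\sqrt n)$. For analytic models, Corollary 2 turns any complexity bound on a neighborhood of $\mathcal W$ into an optimistic bound on all derivatives. This includes the gradient and Hessian estimates that the landscape analysis of [16] needs. For finite $s$, Theorem 3 shows that the rate of [12] does require information beyond function values. Section 6 supplies that information for deep networks.

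**Table 1:** Rates of uniform convergence, without logarithmic factors.

| Reference | Order $k$ | Capacity term | Rate |
|---|---|---|---|
| [16] | $1,2$ | dimension | $\sqrt{d/n}$ |
| [6] | $1,2$ | vector-valued complexities | $1/\sqrt n$ |
| [4] | $1$ (Moreau envelope) | model only | $n^{-1/4}$ |
| [12] | $1$ | model and tangent class | $\sqrt{L_S/n}+1/n$ |
| Theorem 1 | $k\le s$ | model only | $L_{S,q}^{1/q}\,n^{-(s-k)/(2s)}+1/n$ |
| Corollary 2 | all | model only | $\sqrt{L_S/n}+1/n$ |

## 5 Idea and Novelty of the Proof

Along a line, $F_S-F$ is a small function of one variable with a bounded $s$-th derivative. Its intermediate derivatives are then small as well. We use the following form of the classical interpolation inequality [8], proved in Section 7.1.

**Lemma 5.** *Let $D\in C^s[-1,1]$ satisfy $|D|\le E$ and $|D^{(s)}|\le s!\,2^sA$, where $0<E\le A$. For $1\le k\le s$,*
$$|D^{(k)}(0)|\le2(11s)^kE^{1-k/s}A^{k/s}.$$

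One application of this lemma uses the same step length for all examples and does not give Eq. (4.1). We therefore group the examples by the size of $\Lambda_{\mathbf w}$ and interpolate within each group. The groups are fixed at the base point $\mathbf w$, so differentiation along the line does not act on them.

Let $g_{\mathbf w}=\log(G_\ell/\Lambda_{\mathbf w})\ge0$ and $J=\lceil\log n\rceil$. For $0\le j\le J$, define
$$u_j=G_\ell e^{-j},\qquad\Lambda_{\mathbf w,j}=\Lambda_{\mathbf w}\max\{0,1-|g_{\mathbf w}-j|\},\qquad p_j(\mathbf w)=P_n\mathbb I_{[g_{\mathbf w}\le j+4]}.$$
The hat functions sum to one on $[0,J]$. This fact and Markov's inequality give, respectively,
$$0\le\Lambda_{\mathbf w}-\sum_{j=0}^J\Lambda_{\mathbf w,j}\le\frac{G_\ell}n,\qquad u_j\,p_j^{1/q}(\mathbf w)\le e^4L_{S,q}^{1/q}(\mathbf w).\tag{5.1}$$
The next lemma, proved in Section 7.2, controls each group in terms of its empirical mass.

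**Lemma 6.** *Let Assumption 1 hold, and let $\mathcal H$ be a class of functions from $\mathcal Z$ to $[-1,1]$. Put $\epsilon=\epsilon_n+\lambda_n^2\mathfrak R_{2n}(\mathcal H)$ and $\pi_j(\mathbf w)=p_j(\mathbf w)+\epsilon^2$. With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$, $h\in\mathcal H$ and $0\le j\le J$,*
$$(P_n+P)\Lambda_{\mathbf w,j}\lesssim u_j\pi_j(\mathbf w),\qquad|(P_n-P)[\Lambda_{\mathbf w,j}h]|\lesssim u_j\epsilon\sqrt{\pi_j(\mathbf w)}.$$

The values of group $j$ thus deviate by $E\approx u_j\epsilon\sqrt{\pi_j}$, and its $s$-th derivative has size $A\approx u_j\pi_j$. Lemma 5 gives $u_j\epsilon^{1-k/s}\pi_j^{(s+k)/(2s)}$, which explains the exponent $q$.

For deep networks we need a second idea. We localize each neuron separately, so that its contribution is proportional to its empirical Euclidean norm. Spectral norms control the sum of the squares of these norms, whatever the number of neurons.

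## 6 Applications to Deep Neural Networks

Consider networks with $M$ hidden layers of arbitrary widths,
$$\Psi(\mathbf w;\mathbf x)=W_{M+1}\gamma(W_M\cdots\gamma(W_1\mathbf x)),\qquad\|\mathbf x\|_2\le R_{\mathbf x}.$$
All layers are trained. Given $R_1,\ldots,R_{M+1}>0$, let $\mathcal W$ be the unit ball of the norm $\|\mathbf w\|=\max_l\|W_l\|_{\rm op}/R_l$. Then
$$\Delta_1(\mathbf w)=\sum_{l=1}^{M+1}R_l\,\|\nabla_{W_l}F_S(\mathbf w)-\nabla_{W_l}F(\mathbf w)\|_{\rm nuc}.$$
The nuclear norm dominates the Frobenius norm and can exceed it by the square root of the width. Put $B_l=R_{\mathbf x}R_1\cdots R_l$ and $B=B_{M+1}$. The proofs for this section are in Appendix B.

### 6.1 Smooth Activations

Assume that $\gamma(0)=0$, $|\gamma'|\le1$ and $\gamma'$ is $L_\gamma$-Lipschitz. For a universal constant $C_0$, define
$$\Pi=\prod_{l=1}^M\big(1+C_0L_\gamma B_l\log^2n\big).$$

**Lemma 7.** *For $\rho=0$, we have $\mathfrak R_{2n}(\mathcal G)\le B\Pi/\sqrt n$ and $\mathfrak R_{2n}(\widetilde{\mathcal G})\le(M+1)B\Pi/\sqrt n$.*

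**Theorem 8 (Convergence in the nuclear norm).** *Let Assumption 1 hold with $s=2$ and $b=B$. Put $\bar\epsilon=(1+\beta B)\Pi\lambda_n^2/\sqrt n$. With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$,*
$$\Delta_1(\mathbf w)\lesssim(M+1)B\Big(\bar\epsilon\,L_S^{1/2}(\mathbf w)\log n+G_\ell\bar\epsilon^{\,2}\Big).$$

The widths and the input dimension do not appear, even in logarithms. By comparison, [12, Theorem 8] treats one trained layer, constrains its Frobenius distance from initialization, and measures gradients in the Frobenius norm. That result has the advantage of allowing an arbitrarily large initialization.

The product over layers is unavoidable, even at a single weight chosen before the sample.

**Theorem 9.** *Let $\gamma$ be nonlinear and let $\ell$ be the logistic loss. There are $c,C>0$, depending only on $\gamma$ and $M$, with the following property. If $B_1,\ldots,B_M\ge C$, then there are widths, a distribution and a fixed $\mathbf w\in\mathcal W$ such that*
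$$\mathbb E\,\Delta_1(\mathbf w)\ge cB\min\{1,B_1\cdots B_M/\sqrt n\}.$$

For fixed $\gamma$ and $M$ and for $B\lesssim1$, this matches Theorem 8 up to logarithms whenever $B_1\cdots B_M\le\sqrt n$.

**Remark 3.** Spectral descent steps against a maximizer $\mathbf v_S$ of $\langle\nabla F_S(\mathbf w),\mathbf v\rangle$ over $\|\mathbf v\|\le1$. We have
$$\langle\nabla F(\mathbf w),\mathbf v_S\rangle\ge\max_{\|\mathbf v\|\le1}\langle\nabla F(\mathbf w),\mathbf v\rangle-2\Delta_1(\mathbf w).$$
Fix the depth and the norm bounds. By Theorem 8, $\widetilde O(\alpha^{-2})$ examples then make the training direction $\alpha$-close to steepest for the population at every iterate in $\mathcal W$. This holds at any width and however often the data are reused.

For analytic activations, Corollary 2 gives all higher derivatives without a further complexity calculation.

**Corollary 10.** *Suppose also that $\gamma$ extends holomorphically to $\{|\mathrm{Im}\,\zeta|<\kappa\}$ with $|\gamma'|\le2$ there, as $\tanh$ does for $\kappa=\pi/4$. Let Assumption 1 hold with $s=\infty$ and $b=2^{M+1}B$. With probability at least $1-\delta$, for all $k\ge1$ and $\mathbf w\in\mathcal W$,*
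$$\Delta_k(\mathbf w)=\widetilde O\big(\sqrt{L_S(\mathbf w)/n}+1/n\big).$$
*The hidden factor is a polynomial in $\log(n/\delta)$ that depends only on $k,M,\gamma,\beta,G_\ell$ and $B_1,\ldots,B_{M+1}$.*

### 6.2 ReLU Activation

Theorem 8 fails for the ReLU, even at a fixed weight (Appendix B.2). The endpoint $s=1$ of Theorem 1 survives. Choose subgradients of $\Psi$ with dual norm at most $G_\Psi$, and define the gradients of the risks by the chain rule. Then $\Delta_1\le G_\Psi(P_n+P)\Lambda_{\mathbf w}$. Lemma 6 with $\mathcal H=\{0\}$ and Eq. (5.1) give, with probability at least $1-\delta$ and for all $\mathbf w\in\mathcal W$,
$$\Delta_1(\mathbf w)\lesssim G_\Psi\big(L_{S,1}(\mathbf w)\log n+G_\ell\epsilon_n^2\big).$$
This argument applies to any model and norm, and is in the spirit of [18]. For the shallow ReLU networks of [12], $\mathfrak R_{2n}(\mathcal G)$ is dimension-free up to logarithms [12, Lemma 9]. With the logistic loss, the square root of the input dimension in [12, Theorem 10] is therefore unnecessary once $F_S=O(1/n)$.

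## 7 Proofs on Optimistic Bounds

### 7.1 Proof of Lemma 5

The case $k=s$ is immediate, so let $k<s$. Put $r=\frac12(E/A)^{1/s}$, and let $Q$ be the Taylor polynomial of degree $s-1$ of $t\mapsto D(rt)$ at zero. The remainder on $[-1,1]$ is at most $A(2r)^s=E$. Hence $|Q|\le2E$ there.

The polynomial $\xi\mapsto\xi^sQ((\xi+\xi^{-1})/2)$ is bounded by $2E$ on the unit circle, and hence on the unit disc. Every $\zeta\in\mathbb C$ equals $(\xi+\xi^{-1})/2$ for some $0<|\xi|\le1$, and then $|\xi|^{-1}\le1+2|\zeta|$. It follows that $|Q(\zeta)|\le2Ee^{2s|\zeta|}$. Cauchy's estimate on the circle $|\zeta|=k/(2s)$ gives
$$r^k|D^{(k)}(0)|=|Q^{(k)}(0)|\le2E\,k!\,(2es/k)^k\le2E(2es)^k.$$
The claim follows since $4e\le11$. □

### 7.2 Proof of Lemma 6

We use the following known covering bound.

**Lemma 11 ([1, 18]).** *Let $\mathcal F$ take values in $[-b,b]$. On any $N\ge2$ points and for any $\eta>0$, it has an $\eta$-cover in the sup norm whose size $\mathcal N$ satisfies*
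$$\log\mathcal N\lesssim1+N\mathfrak R_N^2(\mathcal F)\,\eta^{-2}\log^2\big(N(1+b/\eta)\big).$$

Indeed, let $m$ be the largest number of the points that are shattered with margin $\eta/4$. The theorem of [1] gives $\log\mathcal N\lesssim1+m\log^2(N(1+b/\eta))$. Repeating each shattered point $\lfloor N/m\rfloor$ times and applying Khintchine's inequality gives $m\le64N\mathfrak R_N^2(\mathcal F)/\eta^2$.

*Proof of Lemma 6.* Put $K=n\epsilon^2/\lambda_n^2$, so that $K\ge\lambda_n^2$. Let $\chi(a)=e^{-a}\max\{0,1-|a|\}$. This function is $3$-Lipschitz, takes values in $[0,1]$, and vanishes outside $[-1,1]$. For given $\mathbf w,h,j$, write
$$\varphi=\chi(g_{\mathbf w}-j)h=\Lambda_{\mathbf w,j}h/u_j.$$

*Step 1: covers of a double sample.* Let $S'$ be an independent copy of $S$, with average $P_n'$, and fix the $2n$ points. Let $R=\lceil\log_2n\rceil$. The function $g_{\mathbf w}$ is $1$-Lipschitz in $\beta\Psi(\mathbf w;\cdot)$. Apply Lemma 11 to $\beta\mathcal G$ and $\mathcal H$, clipping the covers to the ranges of these classes. For $0\le r\le R$ we obtain approximations with
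$$|g^r-g_{\mathbf w}|\le2^{-r},\qquad|h^r-h|\le2^{-r},\qquad|h^r|\le1.$$
The pair $(g^r,h^r)$ ranges over at most $\exp(C4^rK)$ possibilities.

Set $\varphi^r=\chi(g^r-j)h^r$, $\varphi^{-1}=0$ and $\iota=\mathbb I_{[g^0\le j+3]}$. The functions $\varphi$ and $\varphi^r$ vanish outside $\{g_{\mathbf w}\le j+2\}$. Therefore
$$\mathbb I_{[g_{\mathbf w}\le j+2]}\le\iota\le\mathbb I_{[g_{\mathbf w}\le j+4]},\qquad|\varphi^r-\varphi^{r-1}|\le12\cdot2^{-r}\iota,\qquad|\varphi-\varphi^R|\le4\iota/n.\tag{7.1}$$

*Step 2: chaining.* Swap $\mathbf z_i$ and $\mathbf z_i'$ independently with probability $1/2$. This preserves the law of $(S,S')$. For a fixed function $\xi$ on the $2n$ points, Hoeffding's inequality gives
$$|(P_n-P_n')\xi|\le2\sqrt{\theta\,(P_n+P_n')\xi^2/n}$$
with probability at least $1-2e^{-\theta}$.

Apply this with $\theta=C'4^rK$ to all increments $\varphi^r-\varphi^{r-1}$, and with $\theta=C'K$ to all indicators $\iota$, for every $j\le J$. Since $K\ge\log(n/\delta)$, a large universal $C'$ makes the total failure probability at most $\delta/2$. Outside the failure event, write $\mu=(P_n+P_n')\iota\le2$. Eq. (7.1) gives
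$$\mu-2p_j(\mathbf w)\lesssim\sqrt{K\mu/n},\qquad|(P_n-P_n')\varphi|\lesssim(R+1)\sqrt{K\mu/n}+\mu/n\lesssim\epsilon\sqrt\mu.$$
The first inequality implies $\mu\lesssim p_j(\mathbf w)+K/n\le\pi_j(\mathbf w)$. Thus, with probability at least $1-\delta/2$, for all $\mathbf w,h,j$,
$$P_n'\mathbb I_{[g_{\mathbf w}\le j+2]}\lesssim\pi_j(\mathbf w),\qquad|(P_n-P_n')\varphi|\lesssim\epsilon\sqrt{\pi_j(\mathbf w)}.\tag{7.2}$$

*Step 3: removing the second sample.* By Markov's inequality, with probability at least $1-\delta$ the sample $S$ is such that Eq. (7.2) has conditional probability at least $1/2$. Fix such an $S$ and any $\mathbf w,h,j$, and put $m=P\mathbb I_{[g_{\mathbf w}\le j+2]}$. By Chebyshev's inequality, with probability at least $7/9$ over $S'$,
$$|P_n'\mathbb I_{[g_{\mathbf w}\le j+2]}-m|\le3\sqrt{m/n},\qquad|(P_n'-P)\varphi|\le3\sqrt{m/n}.$$
Hence some $S'$ satisfies these inequalities together with Eq. (7.2). Since $\epsilon^2\ge1/n$, we obtain $m\lesssim\pi_j(\mathbf w)$, and then $|(P_n-P)\varphi|\lesssim\epsilon\sqrt{\pi_j(\mathbf w)}$. Finally, $(P_n+P)\Lambda_{\mathbf w,j}\le u_j(p_j(\mathbf w)+m)$. □

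### 7.3 Proof of Theorem 1

We need the vector contraction inequality in two dimensions.

**Lemma 12 ([15]).** *Let $\psi_y$, $y\in\mathcal Y$, be $L$-Lipschitz functions on a subset of the Euclidean plane. Suppose each $h\in\mathcal H$ has the form $h(\mathbf z)=\psi_y(g_1(\mathbf x),g_2(\mathbf x))$ with $g_i\in\mathcal F_i$. Then $\mathfrak R_N(\mathcal H)\le\sqrt2L(\mathfrak R_N(\mathcal F_1)+\mathfrak R_N(\mathcal F_2))$.*

*Proof of Theorem 1.* For a label $y$, write $\tilde\ell(a)=\beta\ell(y,a/\beta)$ and $\tilde\Lambda(a)=\Lambda(y,a/\beta)$. Then $|\tilde\ell^{(j)}|\le(j-1)!\,\tilde\Lambda$, and $\log\tilde\Lambda$ is $1$-Lipschitz. On the convex set $\{|a|,|a'|\le\beta b,\ |a-a'|\le1\}$, define
$$\psi_y(a,a')=\frac{\tilde\ell(a')-\tilde\ell(a)}{e\tilde\Lambda(a)}.$$
We have $|\psi_y|\le1-1/e$. Almost everywhere, $|\partial_{a'}\psi_y|\le1$ and $|\partial_a\psi_y|\le1/e+|\psi_y|\le1$. So $\psi_y$ is $\sqrt2$-Lipschitz.

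For $\mathbf w\in\mathcal W$, $\|\mathbf v\|\le1$ and $|t|\le1$, let $a(t)=\beta\Psi(\mathbf w+\rho t\mathbf v;\mathbf x)$. Assumption 2 gives $|a^{(j)}|\le j!$, and in particular $|a(t)-a(0)|\le1$. Define
$$h_t(\mathbf z)=\psi_y(a(0),a(t))=\frac{\beta\big(f(\mathbf w+\rho t\mathbf v;\mathbf z)-f(\mathbf w;\mathbf z)\big)}{e\Lambda_{\mathbf w}(\mathbf z)}.$$
Let $\mathcal H$ consist of these functions for all $\mathbf w,\mathbf v,t$. Lemma 12 gives $\mathfrak R_{2n}(\mathcal H)\le4\beta\mathfrak R_{2n}(\mathcal G)$. We work on the event of Lemma 6, where now $\epsilon_n\le\epsilon\le5\epsilon_n$.

For $1\le i\le s$, Faà di Bruno's formula reads
$$\frac1{i!}\frac{d^i}{dt^i}\tilde\ell(a(t))=\sum_{j=1}^i\frac{\tilde\ell^{(j)}(a(t))}{j!}\sum_{\substack{i_1+\cdots+i_j=i\\ i_1,\ldots,i_j\ge1}}\ \prod_{m=1}^j\frac{a^{(i_m)}(t)}{i_m!}.$$
There are $2^{i-1}$ terms, each at most $\tilde\Lambda(a(t))\le e\Lambda_{\mathbf w}(\mathbf z)$ in absolute value. Hence
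$$|\partial_t^ih_t|\le i!\,2^i.\tag{7.3}$$
This also justifies differentiation under $P$.

Fix $\mathbf w,\mathbf v$ and put $D_j(t)=(P_n-P)[\Lambda_{\mathbf w,j}h_t]$. Lemma 6 and Eq. (7.3) give, for a universal $C$,
$$|D_j|\le Cu_j\epsilon\sqrt{\pi_j},\qquad|D_j^{(s)}|\le s!\,2^s\,Cu_j\pi_j.$$
Since $\pi_j\ge\epsilon^2$, Lemma 5 applies. Using $2/q=1+k/s$, we get
$$|D_j^{(k)}(0)|\lesssim(11s)^ku_j\epsilon^{1-k/s}\pi_j^{1/q}\le(11s)^k\big(\epsilon^{1-k/s}u_jp_j^{1/q}+u_j\epsilon^2\big).$$
By the definition of $h_t$, Eq. (7.3) and the first part of Eq. (5.1),
$$\frac{\beta\rho^k}{e}\Big|\frac{d^k}{dt^k}(F_S-F)(\mathbf w+t\mathbf v)\Big|_{t=0}\Big|\le\sum_{j=0}^J|D_j^{(k)}(0)|+\frac{2\,k!\,2^kG_\ell}n.$$
Eq. (4.1) now follows from the second part of Eq. (5.1), together with $\sum_ju_j\le2G_\ell$ and $1/n\le\epsilon^2$. □

*Proof of Corollary 2.* The event used above does not depend on $s$. For each $k$, apply Eq. (4.1) with $s=k+\lceil\log n\rceil$. Since $\epsilon_n\ge n^{-1/2}$, we have $\epsilon_n^{-k/s}\le e^{k/2}$. It remains to note that $L_{S,q}^{1/q}\le L_S^{1/2}$ and $11\sqrt e\le19$. □

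### 7.4 Proofs of the Lower Bounds

Both constructions use parameters that act only on unseen points, as in [17]. Let $N=\lceil4np\rceil\le5np$ and $y=1$. Draw an index that equals each of $1,\ldots,N$ with probability $p/N$, and equals $0$ otherwise. By Markov's inequality, with probability at least $1/2$ at most $2np$ training indices are nonzero. We work on this event. The set $U\subseteq\{1,\ldots,N\}$ of unseen indices then has mass at least $p/2$.

*Proof of Theorem 3.* Put $\alpha=\epsilon/\sqrt p\le1$. Let $\omega=\alpha^{-1/s}$ if $s<\infty$, and $\omega=\log(e/\alpha)$ otherwise. In both cases $\omega\ge1$ and $\alpha\omega^j\le e\,j!$ for all integers $1\le j\le s$. Choose $a_0,a_1\in[0,2\log n]$ with $|\ell'(1,a_0)|=u/n$ and $|\ell'(1,a_1)|=u$.

The parameter is $\mathbf w=(t,(\theta_I)_{I\subseteq\{1,\ldots,N\}})$, and the input is the index. Define
$$\Psi(\mathbf w;0)=a_0,\qquad\Psi(\mathbf w;i)=a_1+\alpha\sin^k(\omega t)\sum_{I\ni i}\theta_I^2\quad(1\le i\le N).$$
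On the ball of radius $2$, the quadratic factor and its derivatives in unit directions are at most $4$. The $j$-th derivative of $\sin^k(\omega t)$ is at most $(k\omega)^j$. By the Leibniz rule, the $j$-th directional derivative of $\Psi$ is at most
$$4\alpha(2k\omega)^j\le j!\,(22k)^j.$$
This verifies Assumption 2. The functions in $\mathcal G$ differ from a fixed function by at most $4\alpha$, and only at $N$ points. The Cauchy–Schwarz inequality therefore gives $\mathfrak R_{2n}(\mathcal G)\le4\alpha\sqrt{N/(2n)}\le7\epsilon$.

Take $t=0$, $\theta_U=1$ and all other coordinates zero. Then $L_{S,r}\le2pu^r+(u/n)^r\le3pu^r$. Varying $t$ changes no training prediction. At each $i\in U$, the loss equals
$$\ell(1,a_1)-u\alpha\omega^kt^k+O(t^{k+1}).$$
Hence $\Delta_k(\mathbf w)\ge\frac12pu\alpha\omega^k$, which is the stated bound in both cases. □

*Proof of Proposition 4.* Let the input be $\mathbf e_0$ for index $0$, and $\mathbf e_0+\mathbf e_i$ for index $i\ge1$. Take $\mathbf w=a\mathbf e_0+(a'-a)\sum_{i\in U}\mathbf e_i$. It predicts $a'$ on $U$ and $a$ elsewhere. Differentiating $k$ times in the direction $\mathbf e_0$ gives the claim. □

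## 8 Conclusions

The Rademacher complexity and the smoothness of a model determine the worst-case optimistic rate of its derivatives, up to logarithms. For analytic models, passing from values to derivatives of a fixed order costs only logarithmic factors. For deep networks, a Lipschitz derivative of the activation already gives the full rate for gradients, in the nuclear norm and at any width.

We have not optimized the logarithmic factors, and Theorem 9 does not address the factor $1+\beta B$ in Theorem 8. The model in Theorem 3 has exponentially many parameters, so better rates may hold when the dimension is also restricted.

## Appendix

## A The Logistic Loss

Let $\ell(y,a)=\log(1+e^{-ya})$ with $y\in\{\pm1\}$, and put $\Lambda=|\ell'|=1/(1+e^{ya})$. Then $\Lambda'=-y\Lambda(1-\Lambda)$, so $\log\Lambda$ is $1$-Lipschitz. Differentiating $\Lambda^i(1-\Lambda)^m$ raises $i+m$ by one, multiplies the sum of the absolute coefficients by $i+m$, and does not lower the power of $\Lambda$. By induction, $|\Lambda^{(j)}|\le j!\,\Lambda$. This is Assumption 1 with $s=\infty$ and $\beta=G_\ell=1$. Moreover, $\Lambda^q\le\Lambda\le-\log(1-\Lambda)=\ell$ for $q\ge1$.

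## B Proofs on Deep Neural Networks

### B.1 Upper Bounds

Let $N=2n$. For a class $\mathcal U$ of scalar or vector-valued functions, define
$$T(\mathcal U)=\sup_{\mathbf x_1,\ldots,\mathbf x_N}\frac1{\sqrt N}\,\mathbb E_{\boldsymbol\sigma}\sup_{\mathbf u\in\mathcal U}\Big\|\sum_{i=1}^N\sigma_i\mathbf u(\mathbf x_i)\Big\|_2.$$
The next lemma bounds $T$ for a coordinatewise product $\odot$ using only the complexity of single coordinates. It splits differences of products as in [12, Lemma 5].

**Lemma 13.** *Let $\mathcal F_1,\mathcal F_2$ be scalar classes with $T(\mathcal F_i)\le T_i$. Let $\mathcal U$ consist of products $\mathbf u_1\odot\mathbf u_2$, where every coordinate of $\mathbf u_i$ belongs to $\mathcal F_i$ and $\sup_{\mathbf x}\|\mathbf u_i(\mathbf x)\|_2\le A_i$. Then*
$$T(\mathcal U)\lesssim(A_1T_2+A_2T_1)\log^2n.$$

*Proof.* By scaling, assume $T_1=T_2=1$. Taking all points equal and using Khintchine's inequality shows that $|g|\le\sqrt2$ on both classes. Fix $N$ points and identify scalar functions with vectors in $\mathbb R^N$.

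Let $R=\lceil\log_2N\rceil$ and $g^0=0$. For $1\le r\le R$, approximate $g$ by an element of the $2^{-r}$-cover in Lemma 11. Then move each entry towards zero by $2^{-r}$, stopping at zero. The result $g^r$ satisfies
$$|g^r|\le|g|,\qquad|g^r-g|\le2^{1-r}$$
entrywise, and takes at most $\exp(C4^r\log^2n)$ values.

For $g_i\in\mathcal F_i$, the increment $\xi^r=g_1^rg_2^r-g_1^{r-1}g_2^{r-1}$ satisfies $|\xi^r|\le6\cdot2^{-r}(|g_1|+|g_2|)$. Let $Z_r$ be the maximum of $|\langle\boldsymbol\sigma,\xi^r\rangle|/\|\xi^r\|_2$ over all possible increments, with $0/0=0$. The maximal inequality for sub-Gaussian variables gives $\mathbb EZ_r\lesssim2^r\log n$. The remainder $g_1g_2-g_1^Rg_2^R$ is at most $2(|g_1|+|g_2|)/N$ entrywise. Hence, for all $g_1,g_2$ simultaneously,
$$|\langle\boldsymbol\sigma,g_1g_2\rangle|\le Z\,(\|g_1\|_2+\|g_2\|_2),\qquad Z=2+6\sum_{r=1}^R2^{-r}Z_r,$$
and $\mathbb EZ\lesssim\log^2n$.

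The same $Z$ works for every coordinate of $\mathbf u_1\odot\mathbf u_2$. Summing the squares over the coordinates gives
$$\Big\|\sum_i\sigma_i(\mathbf u_1\odot\mathbf u_2)(\mathbf x_i)\Big\|_2\le Z\sum_{m=1}^2\Big(\sum_i\|\mathbf u_m(\mathbf x_i)\|_2^2\Big)^{1/2}\le Z\sqrt N(A_1+A_2).$$
Taking expectations completes the proof. □

*Proof of Lemma 7.* Write $\mathbf o_0=\mathbf x$, $\mathbf a_l=W_l\mathbf o_{l-1}$ and $\mathbf o_l=\gamma(\mathbf a_l)$. A dot denotes the derivative in a direction $\mathbf v=(V_l)$ with $\|\mathbf v\|\le1$. Then
$$\dot{\mathbf a}_l=V_l\mathbf o_{l-1}+W_l\dot{\mathbf o}_{l-1},\qquad\dot{\mathbf o}_l=\gamma'(\mathbf a_l)\odot\dot{\mathbf a}_l.$$
By induction, $\|\mathbf o_l\|_2\le\|\mathbf a_l\|_2\le B_l$ and $\|\dot{\mathbf o}_l\|_2\le\|\dot{\mathbf a}_l\|_2\le lB_l$.

Use the same symbols for the classes obtained as $\mathbf w$ and $\mathbf v$ vary. Let $\Pi_l$ be the product of the first $l$ factors of $\Pi$. We claim that
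$$T(\mathbf o_l)\le B_l\Pi_l,\qquad T(\dot{\mathbf o}_l)\le lB_l\Pi_l.$$
This holds for $l=0$, with $B_0=R_{\mathbf x}$. If it holds for $l-1$, the spectral norm bounds give
$$T(\mathbf a_l)\le B_l\Pi_{l-1},\qquad T(\dot{\mathbf a}_l)\le lB_l\Pi_{l-1}.\tag{B.1}$$

Put $\phi_1=\gamma'-\gamma'(0)$ and $\phi_0(a)=\int_0^1\phi_1(ta)\,dt$. Both are $L_\gamma$-Lipschitz and vanish at zero, and
$$\mathbf o_l=\gamma'(0)\mathbf a_l+\phi_0(\mathbf a_l)\odot\mathbf a_l,\qquad\dot{\mathbf o}_l=\gamma'(0)\dot{\mathbf a}_l+\phi_1(\mathbf a_l)\odot\dot{\mathbf a}_l.$$
We have $\|\phi_i(\mathbf a_l)\|_2\le L_\gamma B_l$. The scalar class of all coordinates of a vector class $\mathcal U$ has $T\le T(\mathcal U)$. By the contraction principle [11, Theorem 4.12], composing a scalar class with $\phi_i$ multiplies $T$ by at most $2L_\gamma$. Lemma 13 therefore gives
$$T(\dot{\mathbf o}_l)\le lB_l\Pi_{l-1}+C\big(L_\gamma B_l\cdot lB_l\Pi_{l-1}+lB_l\cdot2L_\gamma B_l\Pi_{l-1}\big)\log^2n.$$
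This equals $lB_l\Pi_l$ for $C_0=3C$. The same calculation without the factor $l$ bounds $T(\mathbf o_l)$, which proves the claim. The lemma follows from Eq. (B.1) with $l=M+1$. □

*Proof of Theorem 8.* Take $\rho=0$, and let $\mathcal H$ consist of the functions
$$h(\mathbf z)=\frac{\ell'(y,\Psi(\mathbf w;\mathbf x))}{\Lambda_{\mathbf w}(\mathbf z)}\cdot\frac{\langle\nabla\Psi(\mathbf w;\mathbf x),\mathbf v\rangle}{(M+1)B},\qquad\mathbf w\in\mathcal W,\ \|\mathbf v\|\le1.$$
Both factors lie in $[-1,1]$, and the first is $2$-Lipschitz in $\beta\Psi$ by Assumption 1. Lemmas 7 and 12 show that the number $\epsilon$ in Lemma 6 satisfies $\epsilon\lesssim\bar\epsilon$. On the event of that lemma, Eq. (5.1) gives
$$\frac{|\langle\nabla F_S(\mathbf w)-\nabla F(\mathbf w),\mathbf v\rangle|}{(M+1)B}=|(P_n-P)[\Lambda_{\mathbf w}h]|\lesssim\sum_{j=0}^Ju_j\epsilon\big(\sqrt{p_j}+\epsilon\big)+\frac{G_\ell}n.$$
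The second part of Eq. (5.1) with $q=2$ completes the proof. □

*Proof of Corollary 10.* Put
$$\rho^{-1}=\max\Big\{1,\ 8^{M+1}\beta B,\ \frac2\kappa\max_{1\le l\le M}8^lB_l\Big\}.$$
Let $\|\mathbf w\|\le2$, $\|\mathbf v\|\le1$ and $t\in\mathbb C$ with $|t|\le\rho$. We show by induction that $\mathbf a_l(\mathbf w+t\mathbf v)$ is holomorphic in $t$ and lies within Euclidean distance $8^lB_l|t|$ of $\mathbf a_l(\mathbf w)$. This is clear for $l=1$. If it holds for some $l\le M$, every coordinate stays in the strip. The next layer then moves by at most
$$3R_{l+1}\cdot2\cdot8^lB_l|t|+|t|R_{l+1}2^lB_l\le8^{l+1}B_{l+1}|t|.$$
Thus $\beta|\Psi(\mathbf w+t\mathbf v;\mathbf x)-\Psi(\mathbf w;\mathbf x)|\le1$, and Cauchy's estimates give Assumption 2 with $s=\infty$. Since $\rho\le1$, Lemma 7 with every $R_l$ doubled bounds $\mathfrak R_{2n}(\mathcal G)$. Corollary 2 now applies. □

### B.2 Lower Bound

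The construction iterates an observation of [19]: an entrywise nonlinearity can give orthogonal vectors a large common component.

*Proof of Theorem 9.* A continuous additive function is linear. Since $\gamma$ is nonlinear and $\gamma(0)=0$, there are $t_0+t_1+t_2=0$ with $\mu=\frac13\sum_i\gamma(t_i)\ne0$. Put $\nu=(\frac13\sum_it_i^2)^{1/2}$.

For $m=3^r$, define an $m\times(m/3)$ matrix $Q_m$ as follows. Its rows are indexed by $\xi\in\mathbb F_3^r$, its columns by $\zeta\in\mathbb F_3^r$ with $\zeta_1=1$, and its entries are $t_{\langle\xi,\zeta\rangle}$. In each column, each of the three subscripts occurs $m/3$ times. Any two column indices are linearly independent, so the columns are orthogonal and $\|Q_m\|_{\rm op}=\nu\sqrt m$.

Let $\alpha_0=R_{\mathbf x}$. For $1\le l\le M$, let $m_l$ be the largest power of $3$ with $\nu\sqrt{m_l}\le R_l|\alpha_{l-1}|$, and put $\alpha_l=\mu\sqrt{m_l}$. Then
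$$|\alpha_l|\ge\big(|\mu|/(\sqrt3\nu)\big)^lB_l,$$
and every $m_l\ge9$ if $C$ is large enough. With $K_l=\prod_{j>l}(m_j/3)$, define
$$U_l=I_{K_l}\otimes Q_{m_l}/\alpha_{l-1},\qquad A_l=I_{K_l}\otimes\mathbf 1^\top/\sqrt{m_l}.$$
We have $\|U_l\|_{\rm op}\le R_l$ and $\|A_l\|_{\rm op}=1$. The map $A_l\gamma(U_l\,\cdot)$ sends $a\mathbf e_i$ to a multiple of a basis vector. The multiple does not depend on $i$, and equals $\alpha_l$ when $a=\alpha_{l-1}$.

Let $y=1$, and let $\mathbf x$ be uniform on $R_{\mathbf x}\mathbf e_1,\ldots,R_{\mathbf x}\mathbf e_K$, where $K=K_0$. Note that $K\ge3$ and $\sqrt K\ge cB_1\cdots B_M$. Take
$$W_1=tU_1,\qquad W_l=U_lA_{l-1}\ \ (2\le l\le M),\qquad W_{M+1}=-\mathrm{sign}(\mu)R_{M+1}A_M.$$
All inputs have the same loss $\phi(t)$. The prediction is $0$ at $t=0$ and $-R_{M+1}|\alpha_M|$ at $t=1$. By convexity of the logistic loss, $\phi(1)-\phi(0)\ge R_{M+1}|\alpha_M|/2$. We can therefore fix $t\in(0,1)$ with $\phi'(t)\ge cB$. This defines $\mathbf w\in\mathcal W$.

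Let $\hat p_i$ be the empirical frequency of input $i$, and let $\varsigma_i=\mathrm{sign}(\hat p_i-1/K)$. Move the first layer in the direction $U_1\,\mathrm{diag}(\varsigma)$, whose spectral norm is at most $R_1$. The derivative of the loss at input $i$ is $\varsigma_i\phi'(t)$. Hence
$$\Delta_1(\mathbf w)\ge cB\sum_{i=1}^K|\hat p_i-1/K|.$$
A centered binomial variable $X$ with variance $v$ has $\mathbb EX^4\le v+3v^2$. Hölder's inequality then gives $\mathbb E|X|\ge\frac12\min\{v,\sqrt v\}$. Here $v\ge n/(2K)$, so the sum has expectation at least $\frac14\min\{1,\sqrt{K/n}\}$. □

For the ReLU, take $(t_0,t_1,t_2)=(2\eta,-\eta,-\eta)$ and let $\eta\to0$. The ratio $\mu/\nu$ stays fixed while $K\to\infty$. Pre-activations equal to zero do not move in the chosen direction, so the choice of subgradient is irrelevant. Thus, for every $n$, sufficiently wide ReLU networks have $\mathbb E\,\Delta_1(\mathbf w)\ge cB$ at a fixed weight.
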